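# From the central limit theorem to Strassen's theorem under strong mixing: asymptotic and nonasymptotic results for arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary strongly mixing sequences in an arbitrary separable Banach space, as well as their empirical processes over countable classes. We prove that the central limit theorem with norming $\sqrt n$ implies Strassen's almost sure invariance principle, under an integral condition on the mixing rate and the tail of the norm. For bounded variables the condition is $\sum\alpha(k)/\log\log k<\infty$. It is weaker than the condition of Doukhan, Massart and Rio, and it is optimal for every positive rate and every tail. If only $\alpha(n)=O((\log n)^{-1-\varepsilon})$ and the central limit theorem holds, the invariance principle is equivalent to the bounded law of the iterated logarithm. The proofs also give Fuk–Nagaev and Rosenthal inequalities for every norm, given a first-order bound on the partial sums. Finally, we show that the criteria of Kuelbs and de Acosta for independent sums can fail for bounded, geometrically mixing sequences.

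**Mathematics Subject Classification.** 60B12, 60F15, 60F17, 62G30.

**Keywords and phrases.** Strong mixing, almost sure invariance principle, law of the iterated logarithm, deviation inequalities, empirical process.

## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence with values in $\mathbb B$. Here $\mathbb B$ is either a separable Banach space, or the space $\ell^\infty(T)$ over a countable set $T$, with the $\sigma$-algebra generated by the coordinates. Put

$$S_n=X_1+\dots+X_n,\qquad S_n^*=\max_{j\le n}\|S_j\|,\qquad a_n=\sqrt{n\,LLn},$$

where $Lx=\max(1,\log x)$ and $LLx=L(Lx)$. We are concerned with three properties.

- The *central limit theorem* (CLT) holds if $\mathbb Ef(S_n/\sqrt n)\to\int f\,d\gamma$ for every bounded, continuous and measurable $f$. Here $\gamma$ is a centered, possibly degenerate, Gaussian measure carried by a separable subspace.
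- The *bounded law of the iterated logarithm* (bounded LIL) holds if $\sup_n\|S_n\|/a_n<\infty$ almost surely.
- The *almost sure invariance principle* (ASIP) holds if, on an enlarged probability space, there are independent variables $Z_i$ with law $\gamma$ such that
$$\Big\|S_n-\sum_{i=1}^nZ_i\Big\|=o(a_n)\quad\text{almost surely.}$$

By Kuelbs and LePage (1973) [19], the ASIP gives the compact and functional laws of the iterated logarithm. In particular it gives, almost surely,

$$\limsup_{n\to\infty}\frac{\|S_n\|}{\sqrt2\,a_n}=\sigma(\gamma),\qquad\text{where }\ \sigma(\gamma)^2=\sup_{f\in\mathbb B^*,\ \|f\|\le1}\int f^2d\gamma. \tag{1.1}$$

For independent variables, the passage from the CLT to almost sure results is completely understood, and the geometry of $\mathbb B$ plays no part in it. Pisier (1975) [23] obtained the LIL from the CLT and a second moment. Heinkel (1979) [16] and Goodman, Kuelbs and Zinn (1981) [15] found the exact condition, which is $\mathbb E(\|X_0\|^2/LL\|X_0\|)<\infty$. For the ASIP, see Dudley and Philipp (1983) [14].

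We assume throughout that the sequence is strongly mixing, that is,

$$\alpha(k)=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)| : A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge k)\big\}\longrightarrow0 .$$

For $u\in[0,1]$, let

$$\alpha^{-1}(u)=\inf\{k\ge1:\alpha(k)\le u\},\qquad Q(u)=\inf\{t\ge0:\mathbb P(\|X_0\|>t)\le u\},\qquad R=\alpha^{-1}Q .$$

For centered real variables, Doukhan, Massart and Rio (1994) [12] proved the CLT, and Rio (1995) [24] the ASIP, under the condition

$$\int_0^1R(u)Q(u)\,du<\infty. \tag{1.2}$$

Dedecker and Merlevède (2010) [9] extended the ASIP to Hilbert spaces.

Two obstacles appear in other spaces. First, strongly mixing blocks cannot in general be coupled with independent ones in infinite dimension, as shown by Dehling (1983) [10]. Accordingly, the general results of Kuelbs and Philipp (1980) [20] and Dehling (1983) [11] use a stronger type of mixing or a quantitative finite-dimensional approximation. Second, martingale methods depend on the norm. Dedecker and Merlevède (2007) [8] met this difficulty for the empirical distribution function in $\mathbb L^p(\mu)$, where their inequalities stop at $p=2$ (see their Remark 2). The invariance principles of Cuny (2017) [6], obtained under projective conditions, also require geometric assumptions.

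We show that the passage from the CLT to the ASIP needs neither kind of assumption. The exact condition is

$$\int_0^1\frac{R(u)Q(u)}{LL\,R(u)}\,du<\infty. \tag{1.3}$$

For independent variables, (1.3) is the condition of [15, 16]. For bounded nonzero variables it means that $\sum_k\alpha(k)/LLk<\infty$. To our knowledge, the implication is new under (1.2) for general $\mathbb B$, and new under (1.3) even for $\mathbb B=\mathbb R$. The CLT remains a hypothesis, since (1.3) does not imply it.

Section 2 contains the nonasymptotic inequalities. In Section 3 we give a necessary and sufficient condition for the ASIP, assuming the CLT and a logarithmic mixing rate, and we check it under (1.3). Section 4 shows that (1.3) is optimal and that the norming $\sqrt n$ in the hypothesis cannot be relaxed. Section 5 is devoted to empirical processes.

## 2. Deviation and moment bounds

Two quantities will measure the effect of large increments over short periods.

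**Definition 1.** For $\lambda>0$ and $n\ge1$, let

$$\Psi(\lambda)=\int_0^1Q(u)\mathbf 1_{R(u)>\lambda}\,du,\qquad J(n,\lambda)=\min_{1\le q\le n}\frac nq\Big(\mathbb P(S_q^*>\lambda)+\alpha(q)\Big).$$

It is clear that

$$J(n',\lambda')\le\frac{n'}nJ(n,\lambda)\qquad\text{if }n'\ge n\text{ and }\lambda'\ge\lambda. \tag{2.1}$$

**Theorem 1.**

1. *Let $m,r\ge1$ be integers, and let $\lambda>0$ satisfy $\mathbb P(\|S_j\|>\lambda)\le1/8$ for all $j\le m$. Then*
$$\mathbb P(S_{rm}^*>56\,r\lambda)\le e^{-r}+8rJ(m,\lambda), \tag{2.2}$$
$$\mathbb P(S_{rm}^*>100\,r\lambda)\le e^{-r}+\frac{24\,m}{\lambda}\Psi(\lambda). \tag{2.3}$$

2. *For each $p>1$ there is a constant $C_p$, depending on $p$ only, such that*
$$\mathbb E\big((S_n^*)^p\big)\le C_p\Big(\max_{j\le n}(\mathbb E\|S_j\|)^p+n\int_0^1R^{p-1}(u)Q(u)\,du\Big). \tag{2.4}$$

**Remark 1.** Suppose that $\mathbb E\|S_j\|\le V\sqrt j$ for $j\le n$, with $V>0$. Take $m=\lceil n/r\rceil$ and $\lambda=x/r$ in (2.3). For any integer $1\le r\le n$ and any $x\ge12V\sqrt{nr}$, we get

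$$\mathbb P(S_n^*>100\,x)\le e^{-r}+\frac{48\,n}{x}\Psi(x/r). \tag{2.5}$$

The last terms of (2.4) and (2.5) have the same form as in the real-valued Rosenthal and Fuk–Nagaev inequalities of Rio (2017, Chap. 6) [25].

The proof applies the mixing property only to events defined by norms. We often use the following fact. If $A_1,\dots,A_N$ depend on successive groups of variables at distance at least $q$ from each other, then

$$\Big|\mathbb P\Big(\bigcap_iA_i\Big)-\prod_i\mathbb P(A_i)\Big|\le N\alpha(q). \tag{2.6}$$

Given $q$, the $i$-th block is the set of integers in $](i-1)q,iq]$. We write $\mathcal F_i=\sigma(X_j,j\le iq)$, and $B_i$ for the maximum of $\|S_j-S_{(i-1)q}\|$ over the $i$-th block. Each $B_i$ is distributed as $S_q^*$.

Items 1 and 2 of the next lemma adapt the first passage arguments of Ottaviani and of Hoffmann-Jørgensen (1974) [17]. An inequality close to item 1 is Lemma 3 in Bücher (2015) [5].

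**Lemma 1.** *Let $\lambda>0$.*

1. $\mathbb P(S_n^*>5\lambda)\le2\max_{j\le n}\mathbb P(\|S_j\|>\lambda)+2J(n,\lambda)$.
2. *For every $l\ge1$ there is a numerical constant $C_l$ such that*
$$\mathbb P(S_n^*>4^l\lambda)\le C_l\big(\mathbb P(S_n^*>\lambda)^{2^l}+J(n,\lambda)\big).$$
3. *If $\theta:=\mathbb P(S^*_{2Nm}>\lambda)+N\alpha(m)\le1/2$, then $N\,\mathbb P(S_m^*>2\lambda)\le2\theta$.*

*Proof of Lemma 1.* Let $q$ attain the minimum in $J(n,\lambda)$, and let $N=\lceil n/q\rceil\le2n/q$. Given $x>0$, let $E_i\in\mathcal F_i$ be the event that the first $j\le n$ with $\|S_j\|>x$ exists and lies in the $i$-th block. Put $n_i=\min((i+1)q,n)$. On $E_i\cap\{\max_{j\le N}B_j\le\lambda\}$, comparison with $S_{(i-1)q}$ gives

$$S_{n_i}^*\le x+2\lambda\qquad\text{and}\qquad\|S_{n_i}\|>x-3\lambda .$$

Moreover, $\mathbb P(E_i\cap A)\le\mathbb P(E_i)\mathbb P(A)+\alpha(q)$ for any $A$ in $\sigma(X_j,\ n_i<j\le n)$.

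For $x=5\lambda$, the second inequality forces $\|S_n\|>\lambda$ or $\|S_n-S_{n_i}\|>\lambda$. Summing over $i$ the probabilities of the latter alternative gives item 1.

For $x=\lambda$, the first inequality shows that $S_n^*>4\lambda$ forces $\max_{n_i<j\le n}\|S_j-S_{n_i}\|>\lambda$. Hence

$$\mathbb P(S_n^*>4\lambda)\le\mathbb P(S_n^*>\lambda)^2+2J(n,\lambda).$$

Item 2 follows by iteration when $J(n,\lambda)\le1$, and is trivial otherwise.

For item 3, let $p=\mathbb P(S_m^*>2\lambda)$. If $S_{2Nm}^*\le\lambda$, then the partial sums inside each of the intervals $]2im,(2i+1)m]$, $0\le i<N$, have norm at most $2\lambda$. By (2.6), $1-\theta\le(1-p)^N\le e^{-Np}$, so that $Np\le2\theta$. □

The main step is to restart the sum, after a gap, each time it has moved by a given amount.

**Lemma 2.** *Let $1\le q\le m$, $r\ge1$ and $N=\lceil rm/q\rceil$. Assume that $\mathbb P(S_m^*>x)\le1/2$. Outside an event of probability at most $e^{-r}+N\alpha(q)/r$, we have, for all $y\ge0$,*

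$$S_{rm}^*\le8r(x+2y)+\sum_{i=1}^N(B_i-y)_+ .$$

*Proof of Lemma 2.* Let $h=\lfloor m/q\rfloor$. For $i\ge0$, define

$$A_i=\Big\{\max_{1\le j\le h}\|S_{(i+1+j)q}-S_{(i+1)q}\|>x\Big\},\qquad p_i=\mathbb P(A_i|\mathcal F_i).$$

We have $\mathbb P(A_i)\le1/2$. Testing $A_i$ against the event $\{p_i>\mathbb P(A_i)\}$ gives $\mathbb E(p_i-\mathbb P(A_i))_+\le\alpha(q)$. Therefore $D=\sum_{0\le i<N}(p_i-1/2)_+$ satisfies $\mathbb ED\le N\alpha(q)$.

We divide time into rounds. Let $\tau_0=0$. If $\tau_{l-1}=i$, put $\chi_l=\mathbf 1_{A_i}$ and $\tau_l=i+1+j$. Here $j$ is the first index at which the norm in the definition of $A_i$ exceeds $x$, and $j=h$ if there is none. The $\tau_l$ are increasing stopping times for $(\mathcal F_i)$. The variable $\chi_l$ is $\mathcal F_{\tau_l}$-measurable, and $\mathbb E(\chi_l|\mathcal F_{\tau_{l-1}})=p_{\tau_{l-1}}$.

Suppose that $\tau_{8r}<N$, so that $q\tau_{8r}<rm$. A round with $\chi_l=0$ lasts $(h+1)q>m$ units of time. Hence fewer than $r$ of the first $8r$ rounds are of this kind, and

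$$\sum_{l=1}^{8r}(\chi_l-p_{\tau_{l-1}})>7r-(4r+D)=3r-D .$$

The increments of this martingale lie in predictable intervals of length one. By the Hoeffding–Azuma inequality [1] and Markov's inequality,

$$\mathbb P(\tau_{8r}<N)\le\exp\Big(-\frac{2(2r)^2}{8r}\Big)+\mathbb P(D\ge r)\le e^{-r}+\frac{N\alpha(q)}r .$$

Suppose now that $\tau_{8r}\ge N$. Let $j$ belong to the $i$-th block, with $\tau_{l-1}<i\le\tau_l$. Then $\|S_j-S_{q\tau_{l-1}}\|$ is at most $B_i$ if $i=\tau_{l-1}+1$, and at most $B_{\tau_{l-1}+1}+x+B_i$ otherwise. Adding over the rounds, $S_{rm}^*$ is at most $8rx$ plus a sum of at most $16r$ variables $B_i$ with distinct indices $i\le N$. The result follows. □

It remains to choose $q$.

**Lemma 3.** *Let $\lambda>0$ and $m\ge1$. There is $t\ge0$ with $\mathbb E(\|X_0\|-t)_+\le\Psi(\lambda)$ such that one of the following holds.*

1. *$mt\le\lambda$. In that case $\mathbb P(S_{rm}^*>2r\lambda)\le m\Psi(\lambda)/\lambda$ for all $r\ge1$.*
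2. *Some integer $1\le q\le m$ satisfies $qt\le\lambda$ and $\alpha(q)/q\le2\Psi(\lambda)/\lambda$. In that case $J(m,2\lambda)\le3m\Psi(\lambda)/\lambda$.*

*Proof of Lemma 3.* We may assume that $X_0$ is not almost surely zero. The function $R$ is nonincreasing and right continuous, with $R(1)=0$. Let $v$ be the smallest $u\in[0,1]$ with $R(u)\le\lambda$, and let $t=Q(v)$. Then $\Psi(\lambda)=\int_0^vQ(u)\,du$ bounds both $vt$ and $\mathbb E(\|X_0\|-t)_+$.

If $mt>\lambda$, take $q=\lfloor\lambda/t\rfloor$. Then $\alpha^{-1}(v)\le q\le m$ and $q\ge\lambda/(2t)$, so $\alpha(q)/q\le2vt/\lambda$. The two probability bounds follow from Markov's inequality and $S_n^*\le nt+\sum_{j\le n}(\|X_j\|-t)_+$. □

*Proof of Theorem 1.* For (2.2), we may assume that $J(m,\lambda)\le1/8$. Then $\mathbb P(S_m^*>5\lambda)\le1/2$ by Lemma 1. Apply Lemma 2 with $x=5\lambda$, $y=\lambda$ and the integer $q$ that attains $J(m,\lambda)$, and bound $\mathbb P(\max_{i\le N}B_i>\lambda)$ by $N\,\mathbb P(S_q^*>\lambda)$.

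For (2.3), let $\delta=m\Psi(\lambda)/\lambda$. We may assume that $\delta\le1/24$ and that the second case of Lemma 3 occurs. Then $J(m,2\lambda)\le1/8$, so that $\mathbb P(S_m^*>10\lambda)\le1/2$. Apply Lemma 2 with $x=10\lambda$, $y=\lambda$ and the integer $q$ of Lemma 3. Outside an event of probability at most $e^{-r}+4\delta$,

$$S_{rm}^*\le96\,r\lambda+\sum_{j=1}^{2rm}(\|X_j\|-t)_+ .$$

The last sum exceeds $4r\lambda$ with probability at most $\delta/2$, and (2.3) follows.

For (2.4), let $\mu_n=\max_{j\le n}\mathbb E\|S_j\|$ and choose $l$ with $2^l>p$. Apply Lemma 3 with $m=n$, and in its second case apply items 1 and 2 of Lemma 1. In both cases, for a constant $C$ depending on $l$ only,

$$\mathbb P(S_n^*>10\cdot4^l\lambda)\le C\Big(\min(1,\mu_n/\lambda)^{2^l}+\frac{n\Psi(\lambda)}\lambda\Big).$$

Integrate against $\lambda^{p-1}d\lambda$, and note that $(p-1)\int_0^\infty\lambda^{p-2}\Psi(\lambda)\,d\lambda=\int_0^1R^{p-1}Q\,du$. □

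## 3. The almost sure invariance principle

**Theorem 2.** *Assume that $\|S_n\|/\sqrt n$ is bounded in probability and that*

$$\alpha(n)=O\big((\log n)^{-1-\varepsilon}\big)\quad\text{for some }\varepsilon>0. \tag{3.1}$$

*Then the following two properties are equivalent.*

1. *The bounded LIL holds.*
2. *$\sum_kJ(2^k,Ma_{2^k})<\infty$ for some $M>0$.*

*If moreover the CLT holds with limit $\gamma$, they are also equivalent to the following one.*

3. *The ASIP holds with the same $\gamma$.*

**Theorem 3.** *Assume (1.3). If $\|S_n\|/\sqrt n$ is bounded in probability, then the bounded LIL holds. If the CLT holds, then the ASIP holds.*

**Remark 2.** Theorem 2 has no moment assumption. Under (3.1) and the CLT, if the limit superior in (1.1) is almost surely finite, then it equals $\sigma(\gamma)$. For real variables, Bradley (1983) [4] obtained an ASIP at logarithmic rates by assuming that the normalized sums are bounded in $\mathbb L^{2+\delta}$.

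We shall cut each dyadic interval into about $LLn$ windows, approximate each window by a Gaussian variable, and add the norms of the errors. Blocks of this size, and the use of the rarity of pairs of large values, are classical for independent variables (see Ledoux and Talagrand (1991) [21], Chaps. 8 and 10). The successive coupling of blocks goes back to Berkes and Philipp (1979) [3]. Here we couple only a finite label attached to each window, which avoids the obstruction of [10].

For $k\ge2$, let $r_k$ be the smallest power of $2$ with $r_k\ge2\log k$. Thus $\sum_k e^{-r_k}<\infty$. The errors will be added by means of the next lemma, which is proved in Section 6.

**Lemma 4.** *For each large $k$, let $\zeta_{k,1},\dots,\zeta_{k,r_k}$ be independent copies of a nonnegative variable $\zeta_k$, where $\zeta_k\to0$ in probability. Assume that there are $C\ge1$, $c>0$ and nonnegative numbers $\Delta_k$ with $\sum_k\Delta_kr_k^{-5}<\infty$ such that*

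$$\mathbb P(\zeta_k>t)\le\min\big(Ct^{-2},\ Ce^{-ct^2}+\Delta_k\big)\quad\text{for all }t>0 .$$

*Assume also that $\sum_kr_k\mathbb P(\zeta_k>\delta r_k)<\infty$ for every $\delta>0$. Then $\sum_{j\le r_k}\zeta_{k,j}=o(r_k)$ almost surely.*

*Proof of Theorem 2.* Throughout, $k$ is large, $n=2^k$ and $r=r_k$. We have $a_n\le\sqrt{nr}\le3a_n$. For an integer $A\ge1$, define $k_A$ by $2^{k_A}=n/r^A$. We use two facts repeatedly.

- By (3.1), $\sum_kr^A\alpha(n/r^A)<\infty$ for every $A$.
- The map $k\mapsto k_A$ takes each value a bounded number of times. Hence, if $(u_k)$ is nonnegative and summable, so is $(u_{k_A})$.

Fix $K\ge1$ such that $\mathbb P(\|S_j\|>K\sqrt j)\le1/16$ for all $j$.

*Step 1: property 1 implies property 2.* Let

$$A_k=\Big\{\max_{j\le2^k}\|S_{3\cdot2^k+j}-S_{3\cdot2^k}\|>Ma_{2^k}\Big\}.$$

For $M$ large enough, the probability $\theta$ that no $A_k$ occurs is positive. The variables defining $A_k$ are at distance at least $2^k$ from those defining the earlier events. Hence, for every $l$,

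$$\theta\le\prod_{k\ge l}(1-\mathbb P(A_k))+\sum_{k\ge l}\alpha(2^k).$$

For large $l$ the product must be positive, so that $\sum\mathbb P(A_k)<\infty$. Taking $q=2^k$ in Definition 1 gives $J(2^k,Ma_{2^k})\le\mathbb P(A_k)+\alpha(2^k)$.

From now on we assume property 2, and we write $\varepsilon_k=J(2^k,Ma_{2^k})$.

*Step 2: a subgaussian bound with a remainder.* Let $s\le r^3$ be a power of $2$, and let $\lambda=K\sqrt{n/s}$. Since $Ma_{n/r^5}\le M\sqrt{n/r^4}\le\lambda$, (2.1) gives $sJ(n/s,\lambda)\le r^5\varepsilon_{k_5}$. By (2.2),

$$\mathbb P\big(S_n^*>56K\sqrt{sn}\big)\le e^{-s}+8r^5\varepsilon_{k_5}.$$

Set $c=(56K)^{-2}/2$ and $\Delta_k=8r^5\varepsilon_{k_5}$. We obtain

$$\mathbb P(S_n^*>t\sqrt n)\le2e^{-ct^2}+\Delta_k\quad\text{for }0\le t\le r^{3/2},\qquad\sum_k\Delta_kr_k^{-5}<\infty. \tag{3.2}$$

*Step 3: property 2 implies property 1.* Let $C_1=\max(10K,10M,c^{-1/2})$ and $p_k=\mathbb P(S_n^*>C_1\sqrt{nr})$. By (3.2), $\sum p_kr_k^{-5}<\infty$.

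We need a second bound on $p_k$. Put $\lambda=C_1\sqrt{nr}/10$ and $N=\lfloor\min(r/2,1/(32\varepsilon_k))\rfloor\ge1$. By item 1 of Lemma 1 and (2.1),

$$\mathbb P(S_{2Nn}^*>5\lambda)\le\tfrac18+4N\varepsilon_k\le\tfrac14 .$$

Since $N\alpha(n)\le1/4$, item 3 of Lemma 1 gives $p_k\le1/N\le\max(4/r,64\varepsilon_k)$.

It follows that $p_k^8\le4^5p_kr^{-5}+64\varepsilon_k$, which is summable. Item 2 of Lemma 1 with $l=3$ now shows that, for some $M'$,

$$\sum_k\pi_k<\infty,\qquad\text{where }\pi_k=\mathbb P(S_{2^k}^*>M'a_{2^k}). \tag{3.3}$$

The bounded LIL follows from the Borel–Cantelli lemma.

Property 3 implies property 1 by (1.1). It remains to deduce the ASIP from the CLT, (3.2) and (3.3).

*Step 4: windows and gaps.* Let $m=m_k=n/r$ and $g=g_k=n/(2r^9)$. Note that $r\sqrt m=\sqrt{nr}$.

Given $\delta>0$, fix $l$ with $2M'2^{-l/2}\le\delta$. Item 3 of Lemma 1, with $N=r/2^{l+1}$ and $\lambda=M'a_{2^{k-l}}$, bounds $r\,\mathbb P(S_m^*>\delta r\sqrt m)$ by $2^{l+2}(\pi_{k-l}+r\alpha(m))$. Hence

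$$\sum_kr\,\mathbb P(S_m^*>\delta r\sqrt m)<\infty\quad\text{for every }\delta>0. \tag{3.4}$$

Next, $2r^2g=2^{k_7}$ and $2M'a_{n/r^7}\le\sqrt m/r^2$. The same item, with $N=r^2$ and intervals of length $g$, bounds $r^2\,\mathbb P(S_g^*>\sqrt m/r^2)$ by $2(\pi_{k_7}+r^2\alpha(g))$. Hence

$$\sum_kr^2\,\mathbb P(S_g^*>\sqrt m/r^2)<\infty. \tag{3.5}$$

We claim that there is a constant $C$, independent of $k$, such that

$$\mathbb P(\|S_{m-g}\|>t\sqrt m)\le Ct^{-2}\quad\text{for }0<t\le r. \tag{3.6}$$

Let $Y_j=S_{jm}-S_{(j-1)m+g}$ and $T_j=Y_1+\dots+Y_j$. By (3.5), with probability tending to one, $\|T_j-S_{jm}\|\le\sqrt m$ for all $j\le r^2$. Let $1\le N\le r^2$ and $x=(K+1)\sqrt{Nm}$. Then $\mathbb P(\|T_j\|>x)\le1/8$ for $j\le N$. Let $\nu$ be the first $j$ with $\|T_j\|>2x$. Since $(Y_j)$ is stationary,

$$\mathbb P(\nu\le N)\le\mathbb P(\|T_N\|>x)+\sum_{j<N}\mathbb P(\nu=j,\ \|T_N-T_j\|>x)\le\tfrac14+N\alpha(g).$$

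On $\{\nu>N\}$, all of $Y_1,\dots,Y_N$ have norm at most $4x$. By (2.6),

$$\big(1-\mathbb P(\|Y_1\|>4x)\big)^N\ge\tfrac34-2N\alpha(g)\ge\tfrac12 .$$

Thus $\mathbb P(\|Y_1\|>4(K+1)\sqrt{Nm})\le1/N$, which proves (3.6).

*Step 5: construction of the Gaussian variables.* Divide $]2^k,2^{k+1}]$ into $r$ windows of length $m$. The first $g$ indices of a window form its gap. Let $W_{k,j}$ be $m^{-1/2}$ times the sum of the $X_i$ over the rest of the $j$-th window. It is distributed as $S_{m-g}/\sqrt m$, and $g/m\to0$.

For any $\eta>0$, a set of $\gamma$-measure at least $1-\eta$ can be covered by finitely many balls of diameter at most $\eta$ whose spheres are $\gamma$-null. By the CLT, $\mathbb P(W_{k,1}\in E)\to\gamma(E)$ for every $E$ in the algebra generated by these balls. Letting $\eta$ decrease slowly, we find numbers $\eta_k\to0$ in $]0,1]$ and measurable partitions $(E_{k,i})_{0\le i\le r}$ of $\mathbb B$, with empty sets allowed, such that

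$$\operatorname{diam}E_{k,i}\le\eta_k\ \ (i\ge1),\qquad\gamma(E_{k,0})\le\eta_k,\qquad\sum_i|\mathbb P(W_{k,1}\in E_{k,i})-\gamma(E_{k,i})|\le\eta_k .$$

The label of a window is $D_{k,j}=(I_{k,j},\Lambda_{k,j})$. Here $I_{k,j}$ is the index of the set containing $W_{k,j}$, and $\Lambda_{k,j}=\min(\lceil\|W_{k,j}\|\rceil,r)$. A label takes at most $(r+1)^2$ values.

Recall the lemma of Berbee (1979) [2]. Let $D$ take finitely many values, let $\mathcal G$ be a $\sigma$-algebra, and let $U$ be uniform and independent of $\mathcal G\vee\sigma(D)$. Then there is a $\mathcal G\vee\sigma(D,U)$-measurable variable $D'$, independent of $\mathcal G$ and distributed as $D$, with

$$\mathbb P(D\ne D')=\sum_d\mathbb E\big(\mathbb P(D=d|\mathcal G)-\mathbb P(D=d)\big)_+ .$$

Apply this to the windows in chronological order, using independent uniform variables that are independent of $(X_i)$. At each stage, $\mathcal G$ is generated by the $X_i$ preceding the window and by the uniform variables already used. We obtain independent labels $D'_{k,j}=(I'_{k,j},\Lambda'_{k,j})$ with

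$$\mathbb P(D_{k,j}\ne D'_{k,j})\le(r+1)^2\alpha(g).$$

These bounds are summable over $(k,j)$. Almost surely, therefore, $D_{k,j}=D'_{k,j}$ for all but finitely many windows.

From $D'_{k,j}$ and a new independent uniform variable, construct $G_{k,j}$ with law $\gamma$ such that $\mathbb P(G_{k,j}\notin E_{k,I'_{k,j}})\le\eta_k$. To do so, couple $I'_{k,j}$ maximally with an index of law $(\gamma(E_{k,i}))_i$, and then draw from $\gamma$ conditioned on the corresponding set. The $G_{k,j}$ are independent.

By conditional distributions, we then obtain independent variables $Z_i$ with law $\gamma$ whose sum over the window $(k,j)$ is $\sqrt m\,G_{k,j}$.

*Step 6: the error.* Define

$$\zeta_{k,j}=\begin{cases}\eta_k&\text{if }I'_{k,j}\ne0\text{ and }G_{k,j}\in E_{k,I'_{k,j}},\\ \Lambda'_{k,j}+\|G_{k,j}\|&\text{otherwise.}\end{cases}$$

For fixed $k$ these variables are independent and identically distributed. They satisfy $\mathbb P(\zeta_{k,j}>\eta_k)\le2\eta_k$ and $\zeta_{k,j}\le1+\Lambda'_{k,j}+\|G_{k,j}\|$.

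By Fernique's theorem, $\|G_{k,j}\|$ has a subgaussian tail. Since $\Lambda'_{k,j}\le r$, the three tail assumptions of Lemma 4 follow respectively from (3.6), from (3.2) applied to $m=2^{k_1}$, and from (3.4). For the second one, note that $r_{k_1}\le r_k\le r_{k_1}^{3/2}$. Thus $\sum_j\zeta_{k,j}=o(r)$ almost surely.

The following statements hold almost surely for large $k$, uniformly in $j$.

- By (3.4), the partial sums of the $X_i$ inside a window are $o(r\sqrt m)$. The same is true of the $Z_i$, by the inequalities of Lévy and Fernique.
- By (3.5), the norms of the $r$ gap sums add up to at most $\sqrt m$.
- We have $\|W_{k,j}\|\le r$ and $D_{k,j}=D'_{k,j}$. Hence $\|W_{k,j}-G_{k,j}\|\le\zeta_{k,j}$.

Consequently

$$\max_{2^k<l\le2^{k+1}}\Big\|\sum_{i=2^k+1}^{l}(X_i-Z_i)\Big\|\le\sqrt m\sum_{j\le r}\zeta_{k,j}+o(r\sqrt m)=o(a_{2^k}).$$

Since $a_{2^k}$ grows geometrically, summation over $k$ gives the ASIP. □

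*Proof of Theorem 3.* We may assume that $X_0$ is not almost surely zero, so that $Q$ is bounded below near $0$. Then (1.3) implies that $\sqrt{\alpha^{-1}}$ is integrable. Since $\alpha^{-1}(u)>n$ for $u<\alpha(n)$, we get $\alpha(n)=O(n^{-1/2})$, and (3.1) holds.

In both cases of Lemma 3, $J(n,2a_n)\le3n\Psi(a_n)/a_n+\alpha(n)$. Moreover,

$$\sum_k\frac{2^k}{a_{2^k}}\Psi(a_{2^k})=\int_0^1Q(u)\sum_{k:\,a_{2^k}<R(u)}\frac{a_{2^k}}{LL2^k}\,du\le C\int_0^1\frac{R(u)Q(u)}{LL\,R(u)}\,du .$$

Hence property 2 of Theorem 2 holds. □

## 4. Optimality and counterexamples

### 4.1. The integral condition

Whenever a positive rate and a tail violate (1.3), Theorem 3 fails, already on the real line.

**Theorem 4.** *Let $(\bar\alpha(k))_{k\ge1}$ be a positive nonincreasing sequence tending to zero. Let $\bar Q$ be the quantile function, defined as in Section 1, of a nonnegative random variable. Put $\bar R=\bar\alpha^{-1}\bar Q$, and assume that $\int_0^1\bar R\bar Q/LL\bar R\,du=\infty$. Then there is a stationary real sequence with $\alpha\le\bar\alpha$ and $Q\le\bar Q$ such that $S_n/\sqrt n\to0$ in probability and*

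$$\limsup_{n\to\infty}|S_n|/a_n=\infty\quad\text{almost surely.}$$

*If one only requires $Q\le\bar Q+1$, the limit law of $S_n/\sqrt n$ can be made standard normal.*

*Proof of Theorem 4.* Let $v_0=\min(\bar\alpha(4),1)$. For $0<v<v_0$, put $w(v)=\lfloor\bar\alpha^{-1}(v)/4\rfloor$, so that $w(v)\ge\max(1,\bar\alpha^{-1}(v)/8)$. Put $w(1)=0$. Let $(V_j)_{j\in\mathbb Z}$ be independent variables with density $1/(6w)$ on $]0,v_0[$ and the remaining mass at $1$. Define

$$g_i=\sup_{j\in\mathbb Z}\ \bar Q(V_j)\big(w(V_j)-|i-j|\big)_+,\qquad X_i=g_i-g_{i-1}.$$

Say that $j$ covers $i$ if $|i-j|<w(V_j)$. The expected number of indices $j$ that cover $i$ and satisfy $V_j<v$ is at most $v/3$. Hence $g_i$ is finite, and $S_n=g_n-g_0$ is bounded in probability.

If $|X_1|>\bar Q(v)$, then some $j$ with $V_j<v$ covers $0$ or $1$. This has probability at most $v$, so that $Q\le\bar Q$.

Fix $k\ge1$. Let $E$ be the event that some $j\ge(k-1)/2$ covers a site $i\le0$, or that some $j<(k-1)/2$ covers a site $i\ge k-1$. Since $2w(v)\ge k$ implies $v<\bar\alpha(k)$,

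$$\mathbb P(E)\le2\sum_{j\ge(k-1)/2}\mathbb P(w(V_0)>j)\le2\,\mathbb E\big(w(V_0)\mathbf 1_{2w(V_0)\ge k}\big)\le\bar\alpha(k)/3 .$$

Outside $E$, the sequences $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ coincide with functions of disjoint families of the $V_j$. Hence $\alpha(k)\le3\mathbb P(E)\le\bar\alpha(k)$.

Finally, $g_n\ge H_n:=\bar Q(V_n)w(V_n)$, and

$$\mathbb E\frac{H_0^2}{LLH_0}\ge\frac1{48}\int_0^{v_0}\frac{\bar R\bar Q}{LL\bar R}\,du=\infty .$$

Thus $\sum_n\mathbb P(H_n>Ma_n)=\infty$ for every $M$. The $H_n$ are independent, so $\limsup g_n/a_n=\infty$ almost surely. For the last assertion, add independent random signs to the $X_i$; the bound on $\alpha(k)$ is unaffected. □

### 4.2. The hypothesis in probability

For independent, centered and bounded variables, much less than the CLT is needed. By Kuelbs (1977) [18], the bounded LIL holds as soon as $S_n/a_n$ is bounded in probability. By de Acosta (1981) [7], for $1<p<2$, convergence of $S_n/n^{1/p}$ to zero in probability implies almost sure convergence. Both statements fail under strong mixing, and Theorem 1 gives the exact size of the loss.

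**Theorem 5.** *Let $b$ be a positive function on $[1,\infty[$ such that $b(t)/\sqrt t$ is nondecreasing and $b(t)/t^H$ is nonincreasing for some $H<1$. Put $c_n=LLn\cdot b(n/LLn)$.*

1. *If $\|X_0\|$ is bounded, $\alpha(n)\le2^{-n}$ and $\|S_n\|/b(n)$ is bounded in probability, then $\|S_n\|=O(c_n)$ almost surely.*
2. *There is a bounded, centered, stationary sequence in the space $c_0$, with $\alpha(n)\le2^{-n}$, such that $\mathbb E\|S_n\|=O(b(n))$ and $\limsup\|S_n\|/c_n>0$ almost surely.*

**Remark 3.** If $b(t)/\sqrt t\to\infty$, however slowly, then $c_n/a_n\to\infty$. So $\sqrt n$ cannot be replaced by $b(n)$ in Theorem 3. The choice $b(t)=\sqrt t\,(LLt)^{1/4}$ contradicts the mixing analogue of Kuelbs's theorem. The choice $b(t)=t^{1/p}(LLt)^{-\delta}$, with $\delta>0$ small, contradicts that of de Acosta's theorem.

*Proof of Theorem 5.* For item 1, apply (2.3) with $r=r_k$, $m=2^k/r_k$ and $\lambda$ a large multiple of $b(m)$. Since $\Psi$ decreases exponentially, the resulting probabilities are summable in $k$, and the Borel–Cantelli lemma concludes. We turn to item 2.

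*Construction.* By Lubotzky, Phillips and Sarnak (1988) [22], there are arbitrarily large $d$ with the following property. There exist connected $d$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, other than $d$, have modulus at most $2\sqrt{d-1}$.

For each large $k$, put $n=2^k$, $m=m_k=4n/\log k$ and $\kappa_k=b(m)/m$. Choose such a graph, with vertex set $\mathcal V_k$, whose degree and girth exceed $n^{30}$. We also require that the transition operator $P$ of its simple random walk has norm at most $n^{-30}$ on centered functions in $\mathbb L^2(\pi)$, where $\pi$ is the uniform law.

Choose a set $D_k\subset\mathcal V_k$ with $1/m\le\pi(D_k)\le2/m$. Let $\mathcal C_k$ be the family of vertex sets of self-avoiding paths that have at most $n$ vertices and avoid $D_k$. Let $(\xi^k_i)_{i\in\mathbb Z}$ be stationary simple random walks on these graphs, independent for different $k$. Set

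$$X_i^k=\kappa_k\big(\mathbf 1_{\xi_i^k\in\Gamma}-\pi(\Gamma)\big)_{\Gamma\in\mathcal C_k},\qquad X_i=(X_i^k)_k .$$

Since $\kappa_k\to0$, $X_i$ is a bounded centered variable in $c_0$. The transition operator of the product chain is the tensor product of the individual ones. Its norm on centered functions is therefore at most $1/2$, and $\alpha(j)\le2^{-j}$.

*Upper bound.* Let $S_t^k=X_1^k+\dots+X_t^k$. We bound $\sum_k\mathbb E\|S_t^k\|$ by considering three ranges. Note that $m_k$ grows geometrically.

(a) *$t\le m$.* Here $\|S_t^k\|\le\kappa_kt\le b(t)(t/m)^{1-H}$. These bounds add up to $O(b(t))$.

(b) *$m<t\le n^8$.* The walk backtracks before time $t$ with probability at most $tn^{-30}$. If it does not, it is a self-avoiding path. By the girth assumption, its visits to any $\Gamma\in\mathcal C_k$ then occur at consecutive times, since two distinct short paths with the same endpoints would contain a short cycle. The number of these visits is thus at most the length $\ell_t$ of the longest run spent outside $D_k$ up to time $t$.

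A run starts at time $1$ or just after a visit to $D_k$. By (2.6) applied to the walk, for $j\le t$,

$$\mathbb P(\ell_t\ge j)\le(1+2t/m)e^{-j/m}+t^2n^{-30}.$$

Hence $\mathbb E\ell_t\le Cm\log(e+t/m)$. Since also $t\pi(\Gamma)\le1$,

$$\mathbb E\|S_t^k\|\le Cb(m)\log(e+t/m)\le Cb(t)\sqrt{m/t}\,\log(e+t/m).$$

These bounds add up to $O(b(t))$.

(c) *$t>n^8$.* For $v\in\mathcal V_k$, let $f=\mathbf 1_{\{v\}}-1/|\mathcal V_k|$ and $U_t(v)=\sum_{i\le t}f(\xi_i^k)$. By reversibility, a fourth mixed moment with successive time lags $i,j,l$ equals $\langle fP^if,P^j(fP^lf)\rangle$. Separating the mean of $fP^lf$, we bound its modulus by $2^{-i-l}\|f\|_2^4+2^{-i-j-l}\|f\|_2^2$. Hence

$$\mathbb EU_t(v)^4\le C\big(t^2|\mathcal V_k|^{-2}+t|\mathcal V_k|^{-1}\big),$$

and

$$\mathbb E\|S_t^k\|\le\kappa_kn\Big(\sum_v\mathbb EU_t(v)^4\Big)^{1/4}\le Cn\big(\sqrt t\,|\mathcal V_k|^{-1/4}+t^{1/4}\big)\le C2^{-k}\sqrt t .$$

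These bounds also add up to $O(b(t))$.

*Lower bound.* Let $A_k$ be the event that $\xi_1^k,\dots,\xi_n^k$ avoids $D_k$ and does not backtrack. For large $k$,

$$\mathbb P(A_k)\ge(1-2/m)^n-2n^{-29}\ge e^{-4n/m}-2n^{-29}\ge\frac1{2k}.$$

The $A_k$ are independent, so almost surely infinitely many of them occur. On $A_k$, the trajectory itself belongs to $\mathcal C_k$. Therefore $\|S_n\|\ge\kappa_kn/2=b(m)(\log k)/8\ge c_n/8$. □

## 5. Applications

### 5.1. The empirical distribution function in $\mathbb L^p(\mu)$

Let $(\xi_i)$ be a stationary strongly mixing real sequence with distribution function $F$, and let $F_n$ be its empirical distribution function. Let $1\le p<\infty$, and let $\mu$ be a $\sigma$-finite measure such that $X_i=\mathbf 1_{\xi_i\le\cdot}-F$ belongs to $\mathbb L^p(\mu)$. With the notation $D_{p,n}(\mu)=\|F_n-F\|_{p,\mu}$ of [8], we have $\|S_n\|=nD_{p,n}(\mu)$. By Lemma 1 of [8], $D_{p,n}(\mu)$ is also the supremum of the centered empirical measure over a generalized Sobolev ball.

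Suppose first that $1\le p\le2$. Put $v=F(1-F)$, and assume that

$$V=\Big(\int\Big(v(t)+2\sum_{k\ge1}\min(\alpha(k),v(t))\Big)^{p/2}\mu(dt)\Big)^{1/p}<\infty,$$

where $\alpha(k)$ now denotes the coefficients of $(\xi_i)$. Bounding the variance of $S_j(t)$ for each $t$ gives $\mathbb E\|S_j\|\le V\sqrt j$. Hence (2.5) is an explicit deviation inequality for $nD_{p,n}(\mu)$. It covers the range $p<2$ excluded from the martingale bounds of [8], including the Kantorovich distance. It concerns mixing coefficients, and so does not apply to the non-mixing examples of that paper.

Now let $1\le p<\infty$ and assume (1.3). For finite $\mu$, it suffices that $\sum\alpha(k)/LLk<\infty$. If $\sqrt n(F_n-F)$ converges in $\mathbb L^p(\mu)$ to a centered Gaussian law $\gamma$, then Theorem 3 gives the ASIP and

$$\limsup_{n\to\infty}\sqrt{\frac n{2\,LLn}}\;D_{p,n}(\mu)=\sigma(\gamma)\quad\text{almost surely.}$$

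Theorem 2 of [8] provides sufficient conditions for this convergence when $p\ge2$.

### 5.2. Donsker classes

Let $(\xi_i)$ be a stationary strongly mixing sequence in a measurable space, and let $\mathcal H$ be a countable class of measurable functions with an integrable envelope. Apply Theorem 3 to $X_i=(f(\xi_i)-\mathbb Ef(\xi_i))_{f\in\mathcal H}$. If $\mathcal H$ is a Donsker class for $(\xi_i)$ and (1.3) holds, then the sequential empirical process is almost surely within $o(a_n)$ of a Kiefer process, uniformly over $\mathcal H$. No further entropy assumption is needed.

For instance, the bracketing theorem of Doukhan, Massart and Rio (1995) [13] for absolutely regular sequences assumes finite bracketing numbers in a norm which forces (1.2). For countable classes, its hypotheses therefore imply the ASIP as well as the CLT.

## 6. Appendix: proof of Lemma 4

Fix $\delta>0$ and write $r=r_k$. By the Borel–Cantelli lemma, it suffices to show that $P_k=\mathbb P(\sum_j\zeta_{k,j}>2\delta r)$ is summable. We may assume that $\Delta_k>0$, and we separate the indices into two sets.

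*Indices with $\Delta_k>r^{-7}$.* Over these indices, $\sum r_k^{-12}\le\sum\Delta_kr_k^{-5}<\infty$. The bound $Ct^{-2}$ makes $(\zeta_k)$ uniformly integrable, so $\mathbb E\zeta_k\le\delta$ for large $k$. Let $y=\delta r/13$. The same bound gives $\mathbb E\min(\zeta_k,y)^2\le C'\log r$. By Bennett's inequality,

$$\mathbb P\Big(\sum_j\min(\zeta_{k,j},y)>2\delta r\Big)\le\Big(\frac{eC'r\log r}{y\,\delta r}\Big)^{13}\le r^{-12}$$

for large $k$. Thus $P_k\le r^{-12}+r\,\mathbb P(\zeta_k>y)$, which is summable over these indices.

*Indices with $\Delta_k\le r^{-7}$.* Define $t_k>0$ by $Ce^{-ct_k^2}=\Delta_k$, so that $\mathbb P(\zeta_k>t_k)\le2\Delta_k$. The probability that at least two of the $\zeta_{k,j}$ exceed $t_k$ is at most $(2r\Delta_k)^2\le4\Delta_kr^{-5}$.

The variables $\zeta_k\mathbf 1_{\zeta_k\le t_k}$ tend to zero in probability, and their tails are bounded by $2Ce^{-ct^2}$. Hence $\mathbb E\exp(2\delta^{-1}\zeta_k\mathbf 1_{\zeta_k\le t_k})\le e$ for large $k$. By Markov's inequality,

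$$\mathbb P\Big(\sum_j\zeta_{k,j}\mathbf 1_{\zeta_{k,j}\le t_k}>\delta r\Big)\le e^{-r}.$$

Altogether, $P_k\le e^{-r}+4\Delta_kr^{-5}+r\,\mathbb P(\zeta_k>\delta r)$, which is summable. □
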